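# Minimax Regret in Multi-Armed Bandits with Bounded Arm Memory and Few Replacements

Claude

*Autonomous unpublished manuscript*

#### Abstract

A bandit algorithm with an arm memory of size $M$ can pull only the $M$ arms it currently holds, and must replace one of them to try any other. We determine the minimax regret of such algorithms, up to universal constants, when rewards are set by an oblivious adversary and $L$ replacements are allowed. For $K$ arms, a horizon $T\ge K$, and all $2\le M<K$ and $L\ge 0$, it is

$$\Theta\left(\sqrt{KT}+\frac{(K-M)^2\,T}{K\,(L+K-M)}\right).$$

The case $M=1$ is the problem of bandits with switching costs, in which a unit charge per switch forces regret of order $T^{2/3}$, up to logarithms. Our result shows that a second slot removes this penalty entirely. With $M=2$, and still only one pull and one observation per round, the regret and the number of replacements can both be $O(\sqrt{KT})$. We also obtain the tight trade-off for quantile regret in infinitely-armed bandits, and we show that two slots suffice for near-optimal regret in adversarial linear bandits.

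## 1 Introduction

In many applications of multi-armed bandits, only a few arms can be available at a time. Following work by Liau et al. (2018), Roy Chaudhuri and Kalyanakrishnan (2020) model this constraint by an *arm memory* of size $M$, into which an arm must be loaded before it is pulled. Their examples are a crowd-sourcing team of fixed size and a fixed stock of on-line advertisements. They prove a regret bound that decreases with $M$, and ask for a lower bound that reflects the constraint.

Two features of these examples are missing from that formulation. Recruiting a worker costs much more than assigning a task to one already recruited, so the number of *replacements* matters. Moreover, workers and advertisements change over time. In this paper we ask what a bounded arm memory costs when replacements are counted and rewards are arbitrary.

For stochastic rewards the picture is largely known. A constant-size memory and $O(\log\log T)$ passes over the arms give nearly optimal regret (Agarwal, Khanna, and Patil 2022). He, Ye, and Zhang (2025) find the dependence on $M$ and the number of passes up to logarithms. These algorithms rely on an arm's past rewards predicting its future ones.

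For arbitrary rewards, the two ends of the spectrum are known, and they are far apart. With $M=K$ the minimax regret is $\Theta(\sqrt{KT})$ (Auer et al. 2002; Audibert and Bubeck 2009). With $M=1$ every change of arm is a replacement. A unit charge per replacement then raises the regret to $\tilde\Theta(K^{1/3}T^{2/3})$ (Arora, Dekel, and Tewari 2012; Dekel et al. 2014), and Gan (2026) has recently determined the logarithmic factor. A budget of $L\ge K$ replacements gives $\tilde\Theta(T\sqrt{K/L})$ (Altschuler and Talwar 2018), so optimal regret takes nearly $T$ replacements.

The closest work between these ends is by Shi, Lin, and Jiao (2022). They discovered that holding two arms, and paying only when the held set changes, permits $O(\sqrt T)$ regret for fixed $K$. Their learner receives feedback from all the arms it holds. Under full information, a recent preprint (arXiv:2612.28113) shows that polylogarithmically many distinct experts suffice for near-optimal regret. We go beyond these results in three respects.

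First, we use ordinary bandit feedback. An arm that is held but not pulled reveals nothing, so the second slot supplies no additional observations. Even so, our algorithm DUO-M attains $O(\sqrt{KT})$ regret with $O(\sqrt{KT})$ replacements. Up to a constant, it does as well as an algorithm with unlimited memory and free switching.

Second, we give matching upper and lower bounds in all of $K$, $M$, $L$ and $T$, with no logarithmic gap. The regret drops sharply from $M=1$ to $M=2$ and keeps the same order up to $M=K/2$. Beyond that, the term due to the constraint falls quadratically in $K-M$ whenever $L\ge K-M$. To our knowledge, no tight trade-off was previously known for adversarial rewards and any $1<M<K$.

Third, we treat infinite sets of arms, both without structure, through quantile regret, and with linear rewards.

Our model restricts which arms can be *pulled*, as the applications above do. Unlike the word RAM model of Roy Chaudhuri and Kalyanakrishnan (2020), it allows records about evicted arms, and DUO-M keeps one number for each. Our lower bounds hold with or without such records.

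## 2 Problem Definition

An instance consists of a set of arms $\mathcal A$ and reward functions $x_1,\dots,x_T:\mathcal A\to[0,1]$. These are fixed in advance and unknown to the algorithm. We write $\ell_t=1-x_t$ for the losses and $X(a)=\sum_t x_t(a)$ for the total reward of arm $a$. The horizon $T$ is known.

**Arm Memory and Replacements.** On round $t$ the algorithm chooses a set $S_t\subseteq\mathcal A$ with $|S_t|\le M$. It pulls one arm $a_t\in S_t$ and observes only $x_t(a_t)$. The number of replacements is $\sum_{t\ge2}|S_t\setminus S_{t-1}|$. For an integer $L\ge0$, an *$(M,L)$-algorithm* is one that makes at most $L$ replacements in expectation on every instance. Our algorithms obey the budget on every run.

**Regret Minimisation.** The regret against an arm $a$ is
$$R_T(a)=X(a)-\mathbb E\sum_{t=1}^T x_t(a_t),$$
and the conventional regret is $R_T^*=\sup_a R_T(a)$. Let $\mathfrak R(K,M,L,T)$ be the infimum, over $(M,L)$-algorithms, of the largest $R_T^*$ on $K$-armed instances. Upper bounds on $R_T(a)$ carry over to stochastic rewards by conditioning on their realisation.

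**Quantile Regret.** Suppose arms can be drawn from a distribution $P_{\mathcal A}$, and the $x_t$ are measurable. Following Roy Chaudhuri and Kalyanakrishnan (2018), for $\rho\in(0,1)$ we let
$$X_\rho=\inf\Big\{x:\Pr_{a\sim P_{\mathcal A}}\{X(a)\le x\}\ge1-\rho\Big\},\qquad R_T^{\rho}=X_\rho-\mathbb E\sum_{t=1}^T x_t(a_t).$$
A sampled arm has $X(a)\ge X_\rho$ with probability at least $\rho$.

## 3 Key Intuitions

Our algorithms divide time into blocks of $\tau$ rounds, the last possibly shorter, and replace at most two arms between blocks. To respect the budget we take
$$\tau=\left\lceil \frac{T}{\lfloor L/2\rfloor+1}\right\rceil\le\frac{2T}{L+1}+1. \tag{1}$$
The usual difficulty is that a block yields a single estimate of magnitude $\tau$. The square of this estimate enters the regret bound, which grows from $\sqrt{KT}$ to $\sqrt{\tau KT}$.

**Earning Back the Variance.** With two arms in memory we can estimate the *difference* between their rewards. If the difference over a block is large, we can also profit from it within that block, by leaning towards the arm that is ahead. The profit is quadratic in the difference.

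**Lemma 3.1.** *Hold arms $a,a'$ for $h\le\tau$ rounds, and let $0<\gamma\le1/(16\tau)$ and $\Delta_0=0$. On round $t$, with probability $\pi_t=\frac12+\gamma\Delta_{t-1}$, pull $a$ and set $\delta_t=x_t(a)/\pi_t$. Otherwise pull $a'$ and set $\delta_t=-x_t(a')/(1-\pi_t)$. Put $\Delta_t=\Delta_{t-1}+\delta_t$.*

*Then $|\Delta_h|\le4\tau$ and $\mathbb E\Delta_h=\sum_t(x_t(a)-x_t(a'))$. The expected reward is at least*
$$\sum_t\frac{x_t(a)+x_t(a')}2+\frac\gamma2\,\mathbb E\Delta_h^2-3\gamma h.$$

*Proof.* By induction, $\pi_t\in[1/4,3/4]$ and $|\delta_t|\le4$. Given the past, $\delta_t$ has mean $x_t(a)-x_t(a')$ and second moment at most $1/\pi_t+1/(1-\pi_t)\le6$. The expected reward therefore exceeds the average of the two arms by
$$\gamma\,\mathbb E\sum_t\Delta_{t-1}\delta_t=\frac\gamma2\,\mathbb E\Big[\Delta_h^2-\sum_t\delta_t^2\Big]\ge\frac\gamma2\,\mathbb E\Delta_h^2-3\gamma h.\qquad\square$$

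Leaning towards the leader at little cost relative to the average is familiar from Even-Dar et al. (2008). Bhaskara et al. (2023) use the better of two samples to cancel the stability term of an online learner, given an oracle that names the better sample. Here the length of the block takes the place of the oracle.

**A Stable Part and a Moving Part.** Lemma 3.1 suffices for linear bandits, at the price of logarithmic factors. For the exact $K$-armed rate, we let unpromising arms be loaded often but pulled rarely. We split each arm's weight into a stable part, which it cannot lose within one block, and a moving part.

One slot holds an *anchor*, drawn in proportion to the stable parts. The other holds a *challenger*, whose pull probability follows its moving part round by round. The challenger's earnings then match the first-order term of mirror descent exactly, and only per-round variances remain.

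**Using the Other Slots.** We fill the other $M-2$ slots once, at random. If the best arm lands there, we want it to pay almost nothing for the scarcity of replacements. We therefore combine these arms with the anchor through a fast *base* learner, for which we use the following result.

**Theorem 3.2** (Theorem 1 in Zimmert and Seldin (2021)). *Consider $m$ actions with losses $\lambda_t\in[0,1]^m$, chosen by a randomised adversary that may depend on the learner's earlier actions. Tsallis-INF with importance-weighted estimates draws its actions $I_t$ from strictly positive distributions, and for every fixed action $a$,*
$$\mathbb E\sum_{t\le T}\big(\lambda_t(I_t)-\lambda_t(a)\big)\le4\sqrt{mT}+1.$$

## 4 Algorithm for Finite-armed Bandit Instances

Our main result is the following.

**Theorem 4.1.** *There are universal constants $c,C>0$ such that for all $2\le M<K\le T$ and $L\ge0$, with $k=K-M$,*
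$$c\left(\sqrt{KT}+\frac{k^2T}{K(L+k)}\right)\le\mathfrak R(K,M,L,T)\le C\left(\sqrt{KT}+\frac{k^2T}{K(L+k)}\right).$$

**Corollary 4.2.** *Suppose instead that each replacement costs $\kappa>0$. The minimax value of regret plus expected replacement cost is*
$$\Theta\Big(\sqrt{KT}+\min\big\{k\sqrt{\kappa T/K},\ kT/K\big\}\Big).$$
*For $\kappa=1$ this is $\Theta(\sqrt{KT})$ for every $M\ge2$.*

### 4.1 Upper-Bounding Conventional Regret

DUO-M takes a set $\mathcal P$ of *permanent* arms, possibly empty, and a disjoint, finite, non-empty set $\mathcal V$ of *visiting* arms. It uses $|\mathcal P|+2$ slots. Each $a\in\mathcal V$ has positive parameters $\alpha_a,\sigma_a,\omega_a$, with $\omega_a\le\sigma_a$ and $\sum_a\sigma_a\le1$. Its regulariser is
$$\psi_a(y)=-4\alpha_a\sqrt y-\beta\ln(y+\sigma_a),\qquad\beta=240\tau.$$
The derivative $\psi_a'$ is an increasing bijection from $(0,\infty)$ to $(-\infty,0)$.

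The square root is the regulariser behind the policy of Audibert and Bubeck (2009). Adding a logarithm for stability follows Bubeck, Cohen, and Li (2018). Shifting the logarithm by $\sigma_a$ avoids a factor of $\ln T$.

**Algorithm 1: DUO-M.** Set $w_a=\omega_a$ for $a\in\mathcal V$. In each block:

1. Set $q_a=(w_a+\sigma_a)/2$ and $\theta_a=\max\{w_a-q_a/4,\,0\}$. Let $s=\sum_a\theta_a$.
2. Draw the anchor $i$ with $\Pr\{i=a\}=\theta_a/s$. If $s=0$, use a fixed visiting arm.
3. Independently draw the challenger $j$ with $\Pr\{j=a\}=q_a$. With the remaining probability there is no challenger. Hold $\mathcal P\cup\{i,j\}$, and set $y=w_j$.
4. On each round $t$ of the block:
   - Get a proposal $c_t\in\mathcal P\cup\{i\}$ from the base learner. Draw an independent $U_t$, uniform on $(0,1)$, and set $\pi_t=(y-\theta_j)/q_j$.
   - If $U_t\le\pi_t$, pull $j$ and set $z_t=-\ell_t(j)/(q_j\pi_t)$.
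   - Otherwise pull $c_t$ and set $z_t=2\,\ell_t(c_t)\mathbf 1\{U_t>\frac12\}/q_j$.
   - Report the loss $\ell_t(c_t)\mathbf 1\{U_t>\frac12\}$ to the base learner.
   - Replace $y$ by the solution $y^+$ of $\psi_j'(y^+)=\psi_j'(y)+z_t$.
5. Set $w_j=y$. If now $\sum_aw_a>1$, lower all the values $\psi_a'(w_a)$ by the common amount that makes $\sum_aw_a=1$.

In a block without a challenger, $\pi_t=0$, the proposals are pulled and reported as above, and the weights do not change. The case $i=j$ needs no special treatment. Each block starts with $\sum_aw_a\le1$, so $\sum_aq_a\le1$ and $s\le1$.

**The Base Learner.** If $\mathcal P=\emptyset$, as when $M=2$, the proposal is simply $c_t=i$. Otherwise we run a single copy of Tsallis-INF, over all $T$ rounds, on $\mathcal P\cup\{\star\}$, where $\star$ is a virtual action. Let $p_t$ be its distribution.

Let $\nu_t$ be the distribution on $\mathcal P\cup\{i\}$ with masses proportional to $p_t(a)$ for $a\in\mathcal P$ and to $s\,p_t(\star)$ for $i$. Let $c_t'$ equal $i$ with probability $s$, and be drawn from $\nu_t$ otherwise. Independently draw $I_t\sim p_t$. The proposal is $c_t=I_t$ if $I_t\in\mathcal P$, and $c_t=c'_t$ if $I_t=\star$. Tsallis-INF receives the reported loss as the loss of $I_t$.

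**Proposition 4.3.** *Let*
$$\Gamma=\sum_{a\in\mathcal V}\Big(2\alpha_a\sqrt{\omega_a}+\beta\frac{\omega_a^2}{\sigma_a^2}\Big)+34\,T\Big(\sum_{a\in\mathcal V}\alpha_a^{-2}\Big)^{1/2}+20\sqrt{(|\mathcal P|+1)T}.$$
*DUO-M satisfies $R_T(a)\le\Gamma$ for $a\in\mathcal P$, and $R_T(a)\le\Gamma+2\alpha_a/\sqrt{\omega_a}+\beta/\sigma_a$ for $a\in\mathcal V$.*

**Proof Summary.** The full proof is in Appendix A. The logarithmic term keeps $\pi_t$ in $(0,\frac12]$ throughout a block (Lemma A.1). The square-root term bounds the variance of each round, with no dependence on $\tau$ (Lemma A.2).

Since $\pi_t\le\frac12$, the base learner's feedback within a block does not depend on the challenger. Hence dividing by $q_j$ gives unbiased estimates of every visiting arm's advantage over the base learner. The anchor accounts for the stable parts of the weights (Lemma A.3), and the challenger's pulls account for the moving parts.

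For Theorem 4.1 we choose $\mathcal V$ at random. The best arm then pays the term $\beta/\sigma_a$ only with probability $(k+2)/K$.

### 4.2 Lower-Bounding Conventional Regret

An arm outside the memory may have a run of high rewards that goes unseen. Theorem 4.1 shows that, up to constants, this is the only obstacle that the constraint adds.

**Lemma 4.4.** *Suppose an algorithm with arm memory size $M<K$ makes $L_0$ replacements in expectation when all rewards are zero. Then on some instance,*
$$R_T^*\ge\frac{k^2T}{4K(L_0+k)}-\frac12.$$

Appendix B proves the lemma, the lower bound of Theorem 4.1, and Corollary 4.2.

## 5 Algorithms for Infinitely-armed Bandit Instances

Both algorithms in this section use $M=2$. The proofs are in Appendix C.

### 5.1 Bounding Quantile Regret

**Algorithm 2: QDUO-M.** Given $\rho_0\in(0,1)$, let $n=\lceil1/\rho_0\rceil$. Draw $T$ groups of $n$ arms independently from $P_{\mathcal A}$, treating repeated draws as distinct visiting arms. Give each arm in group $r$ the parameters
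$$\alpha=r\sqrt T,\qquad\sigma=\frac1{2nr^2},\qquad\omega=\frac1{2nr^6}.$$
Run DUO-M with $\mathcal P=\emptyset$.

**Theorem 5.1.** *For $T\ge1/\rho_0$, QDUO-M is a $(2,L)$-algorithm that satisfies, for every $\rho\in(0,1)$,*
$$R_T^\rho=O\left(\max\Big\{1,\frac{\rho_0}{\rho}\Big\}^4\left(\sqrt{\frac T{\rho_0}}+\frac{T}{\rho_0(L+1)}\right)\right).$$
*For a given $\rho$, if $2\le M\le1/(4\rho)$ and $T\ge1/\rho$, the minimax quantile regret of $(M,L)$-algorithms is*
$$\Theta\left(\min\left\{T,\ \sqrt{\frac T\rho}+\frac T{\rho(L+1)}\right\}\right).$$

Thus a single algorithm with $\lceil\sqrt T\rceil$ replacements has $O(\sqrt T)$ regret against every fixed quantile. Being optimal for all $\rho$ at once is impossible even without a memory constraint (Zhu and Nowak 2020). We have not optimised the exponent 4.

### 5.2 Upper-Bounding Regret for Linear Rewards

Let $\mathcal A\subset\mathbb R^d$ be compact, and let each $x_t$ be affine. By passing to the affine hull, we may assume that $\mathcal K=\operatorname{conv}\mathcal A$ has non-empty interior. We combine Lemma 3.1 with exponential weights (Bubeck, Cesa-Bianchi, and Kakade 2012; Hazan and Karnin 2016), truncating samples in the spirit of Ito et al. (2020).

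**Algorithm 3: LinDUO.** Set $Y=0$ and
$$\eta=\min\left\{\sqrt{\frac{\ln T}{576\,T}},\ \frac1{3072\,d\tau}\right\},\qquad\gamma=192\,\eta d.$$
In each block:

1. Let $p$ be the density on $\mathcal K$ proportional to $e^{\eta\langle Y,\cdot\rangle}$, with mean $m$ and covariance $\Sigma$.
2. Draw $\xi,\xi'$ independently from $p$, and put $Z=\xi-\xi'$. Let $E$ be the event $Z^\top\Sigma^{-1}Z\le48d$, and let $\Lambda=\mathbb E[\mathbf 1_EZZ^\top]$, the expectation being over this draw.
3. Write $\xi$ and $\xi'$ as convex combinations of arms, and draw arms $a$ and $a'$ according to the coefficients. Play the block as in Lemma 3.1, with final value $\Delta$.
4. Add $\hat g=\mathbf 1_E\,\Delta\,\Lambda^{-1}Z$ to $Y$.

**Theorem 5.2.** *For $T\ge2$, LinDUO is a $(2,L)$-algorithm with*
$$R_T^*=O\left(d\sqrt{T\ln T}+\frac{d^2\,T\ln T}{L+1}\right).$$

With $L=\lceil d\sqrt{T\ln T}\rceil$, the regret and the number of replacements are both $O(d\sqrt{T\ln T})$. This is within a factor $\sqrt{\ln T}$ of the worst-case lower bound $\Omega(d\sqrt T)$ for unconstrained algorithms (Dani, Hayes, and Kakade 2007). With one slot, the $\tilde\Omega(T^{2/3})$ bound of Dekel et al. (2014) applies already for $d=1$. We do not claim that the second term is tight.

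## 6 Conclusion

We have determined the minimax regret of adversarial bandits for every arm memory size $M\ge2$ and every replacement budget. The $T^{2/3}$ rate for switching costs is specific to a memory of one arm. With two arms, the slow fluctuations that make blockwise comparisons noisy can be turned into reward, and this reward pays for the noise.

We have not settled whether the same trade-off is achievable without any record of evicted arms. The exact dependence on $d$, $M$ and $L$ for linear rewards also remains to be found.

## A Proofs from Section 4.1

In an expression involving round $t$, the symbols $i,j,s,q,\theta$ refer to the block containing $t$. Terms involving $j$ are zero when there is no challenger. Let $y_t$ and $y_t^+$ be the values of $y$ before and after round $t$.

Let $\mathcal F$ be the history before $i$ and $j$ are drawn for the block. Let $\mathcal H_t$ be the history, including $i$ and $j$, before the draws of round $t$. Define the Bregman divergences
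$$D_a(u,y)=\psi_a(u)-\psi_a(y)-\psi_a'(y)(u-y),\qquad D(u,w)=\sum_{a\in\mathcal V}D_a(u_a,w_a).$$

**Lemma A.1.** *In a block with a challenger, write $w,q,\theta$ for the values of $w_j,q_j,\theta_j$ at its start. All updates are well defined, and every value of $y$ satisfies $0<y\le w+q/4\le9q/4$. If $\theta>0$, then also $y\ge w-q/8$. Consequently $0<\pi_t\le1/2$, and $\pi_t\ge1/8$ if $\theta>0$.*

*Proof.* The claims on $\pi_t$ follow from those on $y_t$, because $\theta=\max\{w-q/4,0\}$. The bounds on $y$ hold initially. Suppose they hold up to round $t$, and let $\zeta$ be the sum of the $z$'s in the block up to and including that round. We must solve $\psi_j'(y_t^+)=\psi_j'(w)+\zeta$.

Each $z$ is at most $2/q$. Since $w+\sigma_j=2q$, the logarithmic term alone gives
$$\psi_j'(w+q/4)-\psi_j'(w)\ge\beta\Big(\frac1{2q}-\frac4{9q}\Big)=\frac\beta{18q}\ge\frac{2\tau}q\ge\zeta.$$
Hence $y_t^+$ exists and lies in $(0,w+q/4]$.

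If $\theta>0$, then $w>q/4$, and each $z$ so far is at least $-8/q$. Therefore
$$\psi_j'(w)-\psi_j'(w-q/8)\ge\beta\Big(\frac8{15q}-\frac1{2q}\Big)=\frac{8\tau}q\ge-\zeta,$$
which gives $y_t^+\ge w-q/8$. $\square$

In particular, $c_t$ is pulled whenever $U_t>1/2$, so the reported loss is always known to the algorithm.

**Lemma A.2.** *On every round, $\mathbb E\,D_j(y_t,y_t^+)\le34\big(\sum_a\alpha_a^{-2}\big)^{1/2}$.*

*Proof.* We have $D_j(y_t,y_t^+)+D_j(y_t^+,y_t)=z_t(y_t^+-y_t)$ and $\psi_j''(y)\ge\alpha_jy^{-3/2}$. Hence
$$D_j(y_t,y_t^+)\le z_t(y_t^+-y_t)\le z_t^2\max\{y_t,y_t^+\}^{3/2}/\alpha_j.$$
Condition on $\mathcal H_t$, and write $q=q_j$. The event $U_t>1/2$ contributes at most
$$\frac12\cdot\frac4{q^2}\cdot\frac{(9q/4)^{3/2}}{\alpha_j}\le\frac7{\alpha_j\sqrt q}.$$
On the event $U_t\le\pi_t$ we have $y_t^+\le y_t$, so this event contributes at most $y_t^{3/2}/(\alpha_jq^2\pi_t)$. There are two cases.

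- If $\theta_j>0$, then $\pi_t\ge1/8$, and the contribution is at most $27/(\alpha_j\sqrt q)$.
- If $\theta_j=0$, then $\pi_t=y_t/q$, and it is at most $\sqrt{y_t}/(\alpha_jq)\le3/(2\alpha_j\sqrt q)$.

Outside these two events, $z_t=0$. Averaging over $j$ gives the bound $34\sum_a\sqrt{q_a}/\alpha_a$. The lemma follows from Cauchy–Schwarz and $\sum_aq_a\le1$. $\square$

Let $b_t=\mathbb E[\ell_t(c_t)\mid\mathcal H_t]$, and let $g_t(a)=b_t-\ell_t(a)$ be the advantage of arm $a$ over the base learner. Put $R_0=10\sqrt{(|\mathcal P|+1)T}$.

**Lemma A.3.** *We have $\mathbb E\sum_tg_t(a)\le R_0$ for each $a\in\mathcal P$, and $\mathbb E\sum_ts\,g_t(i)\le R_0$. Moreover, given $\mathcal F$, the values $b_t$ in the block are independent of $j$.*

*Proof.* If $\mathcal P=\emptyset$, then $b_t=\ell_t(i)$ and all claims are immediate.

Otherwise, the normalising constant of $\nu_t$ is $N_t=1-(1-s)p_t(\star)>0$. The law of $c_t$ is therefore $N_t\nu_t+(1-s)p_t(\star)\nu_t=\nu_t$, and so $b_t$ is the mean of $\ell_t$ under $\nu_t$.

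Tsallis-INF is run on the losses
$$\lambda_t(a)=\ell_t(a)\mathbf 1\{U_t>\tfrac12\}\quad(a\in\mathcal P),\qquad\lambda_t(\star)=\ell_t(c_t')\mathbf 1\{U_t>\tfrac12\}.$$
These depend only on its earlier actions and on randomness other than the draw of $I_t$, so Theorem 3.2 applies. Given $\mathcal H_t$, the means of $\lambda_t(I_t)$, $\lambda_t(a)$ and $\lambda_t(\star)$ are, respectively,
$$\frac{b_t}2,\qquad\frac{\ell_t(a)}2,\qquad\frac{s\,\ell_t(i)+(1-s)b_t}2.$$
Comparing with $a$ and with $\star$ bounds the two sums in the lemma by $2(4\sqrt{(|\mathcal P|+1)T}+1)\le R_0$.

Finally, given $\mathcal F$, the base learner evolves within the block as a function of $i$, its own draws and the $U_t$. None of these involves $j$. $\square$

**Lemma A.4.** *Let $u\in[0,1]^{\mathcal V}$ satisfy $\sum_au_a\le1$. On every run,*
$$\sum_t(u_j-y_t)z_t\le D(u,\omega)+\sum_tD_j(y_t,y_t^+).$$

*Proof.* Since $z_t=\psi_j'(y_t^+)-\psi_j'(y_t)$, expanding the definitions gives
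$$(u_j-y_t)z_t=D_j(u_j,y_t)-D_j(u_j,y_t^+)+D_j(y_t,y_t^+).$$
Suppose Step 5 lowers all derivatives by $\mu>0$, taking $w$ to $w'$. Then
$$D(u,w)-D(u,w')=D(w',w)+\mu\Big(1-\sum_au_a\Big)\ge0.$$
The claim follows by telescoping, as $D\ge0$. $\square$

**Proof of Proposition 4.3.** Given $\mathcal H_t$, the algorithm's expected loss is $b_t-\pi_tg_t(j)$. Writing $G=\mathbb E\sum_t\pi_tg_t(j)$, we have for every arm $a$,
$$R_T(a)=\mathbb E\sum_tg_t(a)-G. \tag{2}$$

Fix $u$ as in Lemma A.4. We have $\mathbb E[z_t\mid\mathcal H_t]=g_t(j)/q_j$ and $y_t=\theta_j+q_j\pi_t$. By the independence in Lemma A.3,
$$\mathbb E[(u_j-y_t)z_t\mid\mathcal F]=\sum_{a\in\mathcal V}(u_a-\theta_a)\,\mathbb E[g_t(a)\mid\mathcal F]-\mathbb E[\pi_tg_t(j)\mid\mathcal F].$$
The losses are fixed in advance, and $s\Pr\{i=a\mid\mathcal F\}=\theta_a$. Hence
$$\sum_a\theta_a\,\mathbb E[g_t(a)\mid\mathcal F]=s\,\mathbb E[b_t\mid\mathcal F]-\sum_a\theta_a\ell_t(a)=\mathbb E[s\,g_t(i)\mid\mathcal F].$$
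Summing over $t$ and applying Lemmas A.2–A.4, we obtain
$$\sum_{a\in\mathcal V}u_a\,\mathbb E\sum_tg_t(a)-G\le D(u,\omega)+34\,T\Big(\sum_a\alpha_a^{-2}\Big)^{1/2}+R_0. \tag{3}$$

It remains to bound the divergence. For $v\ge0$,
$$D_a(v,\omega_a)=\frac{2\alpha_a(\sqrt v-\sqrt{\omega_a})^2}{\sqrt{\omega_a}}+\beta\Big(\frac{v-\omega_a}{\omega_a+\sigma_a}-\ln\frac{v+\sigma_a}{\omega_a+\sigma_a}\Big).$$
Using $\ln(1+r)-r/(1+r)\le r^2$ with $r=\omega_a/\sigma_a$, and $\omega_a\le1$, we get
$$D_a(0,\omega_a)\le2\alpha_a\sqrt{\omega_a}+\beta\frac{\omega_a^2}{\sigma_a^2},\qquad D_a(1,\omega_a)\le\frac{2\alpha_a}{\sqrt{\omega_a}}+\frac\beta{\sigma_a}.$$

For $a\in\mathcal V$, let $u$ be the indicator of $a$. By (2), the left side of (3) is then $R_T(a)$. For $a\in\mathcal P$, take $u=0$ in (3), add the inequality $\mathbb E\sum_tg_t(a)\le R_0$ from Lemma A.3, and use (2). $\square$

**Proof of the upper bound in Theorem 4.1.** Fix a best arm.

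Suppose first that $L<k$. Hold a uniformly random set of $M$ arms throughout, and run Tsallis-INF on it. The best arm is missed with probability $k/K$, so
$$R_T^*\le5\sqrt{KT}+\frac{kT}K\le5\sqrt{KT}+\frac{2k^2T}{K(L+k)}.$$

Now suppose that $L\ge k$. Let $\mathcal V$ be a uniformly random set of $n=k+2\le K$ arms, and let $\mathcal P$ contain the other $M-2$. Run DUO-M with $\tau$ as in (1) and
$$\alpha_a=3\sqrt T,\qquad\sigma_a=1/n,\qquad\omega_a=1/K.$$
There are at most $\lfloor L/2\rfloor+1$ blocks, and hence at most $L$ replacements.

With these parameters, $\Gamma\le38\sqrt{KT}+\beta n^3/K^2$. The best arm lies in $\mathcal V$ with probability $n/K$, and then pays a further $6\sqrt{KT}+\beta n$. Therefore
$$R_T^*\le44\sqrt{KT}+480\,\tau n^2/K.$$
To finish, use $\tau\le4T/(L+k)+1$, $n\le3k$, and $n^2/K\le K\le\sqrt{KT}$. $\square$

## B Proofs from Section 4.2

**Proof of Lemma 4.4.** Let $B=\lfloor2L_0/k\rfloor+1$, so that $2L_0/k<B\le2(L_0+k)/k$. Let $h=\lfloor T/B\rfloor$. If $h=0$, the claimed bound is negative and the all-zero instance suffices. Otherwise take $B$ disjoint intervals of $h$ rounds each, and run the algorithm on the all-zero instance.

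The number of arms absent from memory throughout an interval is at least $k$ minus the number of replacements in that interval. Summed over the intervals, its expectation is at least $Bk-L_0\ge Bk/2$. So there are an arm $a$ and an interval $J$ such that $a$ is absent throughout $J$ with probability at least $k/(2K)$.

Now give $a$ reward 1 on $J$, and leave all other rewards at zero. Couple the two runs through the algorithm's random choices. Whenever $a$ is absent throughout $J$ in the first run, the runs coincide and the algorithm earns nothing. It never earns more than $X(a)=h$. Thus
$$R_T^*\ge\frac{hk}{2K}\ge\frac{k^2T}{4K(L_0+k)}-\frac12.\qquad\square$$

**Proof of the lower bound in Theorem 4.1.** An $(M,L)$-algorithm has $L_0\le L$. For $T\ge K$, every algorithm also has worst-case regret at least $\sqrt{KT}/20$ (Auer et al. 2002, Theorem 5.1). This second bound absorbs the additive $1/2$ in Lemma 4.4, and the two together give the claim. $\square$

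**Proof of Corollary 4.2.** For the upper bound, apply Theorem 4.1 with the better of $L=0$ and $L=\lfloor k\sqrt{T/(\kappa K)}\rfloor$.

For the lower bound, let $v$ be an algorithm's worst-case regret plus cost. The all-zero instance gives $v\ge\kappa L_0$. If $L_0\le k$, Lemma 4.4 gives $v+\frac12\ge kT/(16K)$. If $L_0>k$, it gives
$$v+\tfrac12\ge\max\Big\{\kappa L_0,\ \frac{k^2T}{16KL_0}\Big\}\ge\frac k4\sqrt{\frac{\kappa T}K}.$$
In both cases, combine with $v\ge\sqrt{KT}/20$. $\square$

## C Proofs from Section 5

**Proof of Theorem 5.1.** The parameters are admissible, since $\omega_a\le\sigma_a$ and $\sum_a\sigma_a\le\frac12\sum_rr^{-2}<1$. The three sums in $\Gamma$ satisfy
$$\sum_a2\alpha_a\sqrt{\omega_a}=\sqrt{2nT}\sum_rr^{-2},\qquad\sum_a\frac{\omega_a^2}{\sigma_a^2}=n\sum_rr^{-8},\qquad\sum_a\alpha_a^{-2}=\frac nT\sum_rr^{-2}.$$
Hence $\Gamma=O(\sqrt{nT}+n\tau)$. An arm in group $r$ pays a further $2r^4\sqrt{2nT}+2\beta nr^2$. Conditionally on the sampled arms, the regret against any arm in group $r$ is therefore $O(r^4(\sqrt{nT}+n\tau))$.

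For the analysis, continue the sequence of groups indefinitely. Let $r^*$ be the first group containing an arm with $X(a)\ge X_\rho$. Then $r^*$ is geometric, with parameter
$$p\ge1-(1-\rho)^n\ge\tfrac12\min\{1,\rho/\rho_0\},$$
so $\mathbb E[(r^*)^4]\le24/p^4$. If $r^*\le T$, we compare with that arm. If $r^*>T$, the regret is at most $T\le(r^*)^4$. Thus $R_T^\rho=O(p^{-4}(\sqrt{nT}+n\tau))$. The first claim follows from (1), $n\le2/\rho_0$ and $T\ge1/\rho_0$.

Taking $\rho_0=\rho$, and noting that $R_T^\rho\le T$, gives the upper bound in the second claim. For the lower bound, let $P_{\mathcal A}$ be uniform on $K=\lceil1/\rho\rceil-1$ arms. Since $1/K>\rho$, we have $X_\rho=\max_aX(a)$. Also $2M\le1/(2\rho)\le K\le T$. Theorem 4.1 gives regret $\Omega(\sqrt{KT}+KT/(L+K))$, which has the stated order. $\square$

For Theorem 5.2 we use a classical moment inequality (Barlow, Marshall, and Proschan 1963): if $V\ge0$ has a log-concave density, then $(\mathbb EV^r/r!)^{1/r}$ is non-increasing over integers $r\ge1$. Write $\|v\|_\Sigma^2=v^\top\Sigma v$.

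**Lemma C.1.** *In each block of LinDUO, $\Lambda\succeq\Sigma$. If $\|v\|_\Sigma^2\le1/2$, then $\ln\mathbb E_{\xi\sim p}\,e^{\langle v,\xi-m\rangle}\le2\|v\|_\Sigma^2$.*

*Proof.* Let $v\ne0$ and $W=\langle v,Z\rangle$. The density $p$ is log-concave, and log-concavity is preserved by products and linear images. So $W$ has a symmetric log-concave density, and $\mathbb EW^2=2\|v\|_\Sigma^2$. The moment inequality for $|W|$ gives
$$\mathbb EW^{2r}\le(2r)!\,\|v\|_\Sigma^{2r}\qquad(r\ge1).$$

Since $\mathbb E[Z^\top\Sigma^{-1}Z]=2d$, Markov's inequality gives $\Pr(E^c)\le1/24$. By Cauchy–Schwarz,
$$\mathbb E[W^2\mathbf 1_{E^c}]\le\sqrt{\mathbb EW^4/24}\le\|v\|_\Sigma^2.$$
Thus $v^\top\Lambda v\ge\|v\|^2_\Sigma$, which is the first claim.

For the second, Jensen's inequality and the symmetry of $W$ give
$$\mathbb Ee^{\langle v,\xi-m\rangle}\le\mathbb Ee^W\le\sum_{r\ge0}\|v\|_\Sigma^{2r}\le e^{2\|v\|_\Sigma^2}.\qquad\square$$

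**Proof of Theorem 5.2.** The choice of $\eta$ ensures $\gamma\le1/(16\tau)$, so Lemma 3.1 applies. In a given block, let $g\in\mathbb R^d$ be the sum of the linear parts of the $x_t$. The arms $a,a'$ have conditional means $\xi,\xi'$, so $\Delta$ has conditional mean $\langle g,Z\rangle$. Given the history before the block, it follows that
$$\mathbb E\hat g=\Lambda^{-1}\mathbb E[\mathbf 1_EZZ^\top]g=g.$$
Since $\Lambda\succeq\Sigma$,
$$\|\hat g\|_\Sigma^2\le\mathbf 1_E\Delta^2Z^\top\Lambda^{-1}Z\le\mathbf 1_E\Delta^2Z^\top\Sigma^{-1}Z\le48d\,\Delta^2.$$
As $|\Delta|\le4\tau$, this also shows that $\|\eta\hat g\|_\Sigma^2\le1/2$.

Define the potential
$$\Phi(Y)=\frac1\eta\ln\Big(\frac1{\operatorname{vol}\mathcal K}\int_{\mathcal K}e^{\eta\langle Y,x\rangle}dx\Big),$$
so that $\Phi(0)=0$. Lemma C.1 gives
$$\Phi(Y+\hat g)-\Phi(Y)\le\langle\hat g,m\rangle+96\,\eta d\,\Delta^2=\langle\hat g,m\rangle+\frac\gamma2\Delta^2. \tag{4}$$

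Fix an arm $a^*$, and let $\bar a$ be the centroid of $(1-1/T)a^*+\mathcal K/T$. This subset of $\mathcal K$ has relative volume $T^{-d}$, so Jensen's inequality gives $\Phi(Y)\ge\langle Y,\bar a\rangle-(d\ln T)/\eta$. Also $X(\bar a)\ge X(a^*)-1$.

Let $m_t$ be the mean used in the block containing round $t$. Summing (4) over the blocks and taking expectations,
$$X(a^*)-\mathbb E\sum_tx_t(m_t)\le1+\frac{d\ln T}\eta+\frac\gamma2\sum_{\text{blocks}}\mathbb E\Delta^2.$$
Both held arms have conditional mean $m_t$, so Lemma 3.1 gives
$$\mathbb E\sum_tx_t(a_t)\ge\mathbb E\sum_tx_t(m_t)+\frac\gamma2\sum_{\text{blocks}}\mathbb E\Delta^2-3\gamma T.$$
The quadratic terms cancel, leaving
$$R_T(a^*)\le1+\frac{d\ln T}\eta+576\,\eta dT\le1+48\,d\sqrt{T\ln T}+3072\,d^2\tau\ln T.$$

Now substitute (1). If $d^2\ln T\le T$, the additive term $d^2\ln T$ is at most $d\sqrt{T\ln T}$. Otherwise $d\sqrt{T\ln T}>T$, and the theorem follows from $R_T^*\le T$. $\square$
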